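# A short proof of the coverage and length asymptotics of corrected Gaussian confidence intervals for extreme expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daouia, Stupfler and Usseglio-Carleve (2023) constructed two bias-reduced and variance-corrected confidence intervals for an extreme expectile. They established their asymptotic coverage and compared their lengths with those of the intervals without variance correction. We give a short, self-contained proof of both theorems, including the underlying central limit theorems. The setting is theirs: independent and identically distributed heavy-tailed data, a second-order condition with a power auxiliary function, rate conditions that control the bias, and a tail index below $1/2$ for the least squares interval or below $1$ for the quantile-based one. One lemma on monotone sums gives both Gaussian limits. The sample expectile equation reduces the analysis of the least squares variance estimator to algebra. Only a first moment is required of the left tail. We also correct misprints in the statements about length.

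**Keywords:** Asymptotic normality, Confidence intervals, Expectiles, Heavy tails, Monotonicity, Variance correction

## 1 Introduction

Decisions about rare and costly losses depend on risk measures evaluated near or beyond the largest observation, and on how precisely these can be estimated. The expectiles of Newey and Powell (1987) are attractive here because, at levels above $1/2$, they are both coherent and elicitable (Bellini et al., 2014; Ziegel, 2016). For an integrable loss $Y$ and $\tau\in(0,1)$, the expectile $\xi_\tau$ is the unique solution of

$$
(2\tau-1)\,\mathbb E(Y-\xi_\tau)_+=(1-\tau)(\xi_\tau-\mathbb EY). \tag{1.1}
$$

For heavy tails, Daouia et al. (2018, 2020) estimated extreme expectiles by extrapolating either a Least Asymmetrically Weighted Squares (LAWS) estimator or a quantile-based estimator. Davison et al. (2021) treated time series, Padoan and Stupfler (2022) proposed corrected confidence regions, and Girard et al. (2022) reduced the bias of both estimators. Daouia, Stupfler and Usseglio-Carleve (2023), hereafter DSU, then built refined variance estimators. Their Theorem 1 gives the asymptotic coverage and excess length of the resulting LAWS interval, and their Theorem 2 does so for the quantile-based interval.

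The proof in DSU is the only one of which we are aware. For Theorem 1, it imports the asymptotic normality of the bias-reduced estimators from Girard et al. (2022), which goes back to a joint limit theorem for sample expectiles and quantiles (Stupfler and Usseglio-Carleve, 2023). It also imports the limit theory of intermediate expectiles and uniform second-order inequalities. It then proves laws of large numbers with rates at random thresholds, and carries these rates through five covariance matrices.

The present article proves both theorems, under slightly weaker assumptions, without any of these results. The probabilistic tools are the law of large numbers, Chebyshev's inequality and Lyapunov's theorem. Two observations make this possible.

1. By the sample version of (1.1), the bias-reduced LAWS tail index estimator is, up to a negligible error, a function of the ratio of two tail sums. Both sums are monotone in the threshold and respond identically to a small shift of it. The randomness of the threshold therefore cancels, leaving one sum of independent variables.
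2. The same equation ties every input of the LAWS variance estimator to the *estimated* tail index. The corrected and uncorrected variances can thus be compared directly, with no rate of convergence for the tail index estimator.

Several ingredients are classical. Inverting a monotone empirical function is the method of Ghosh (1971), and Hsing (1991) analysed the Hill estimator through local shifts of the threshold. The ratio in the first observation gives the mean-of-order-one estimator of Brilhante et al. (2013), with a sample expectile as threshold. The correction of Girard et al. (2022) was itself derived from (1.1). Our contribution is to combine these facts so that the intermediate theory is no longer needed.

Section 2 sets out the assumptions and the estimators. Sections 3 and 4 define the LAWS and quantile-based intervals and state the theorems, and Appendix A contains the proofs. The intervals are unchanged, so we refer to DSU for their finite-sample performance.

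## 2 Statistical framework and estimators

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with sample mean $\overline Y$. Write $\overline F$ for the survival function of $Y$ and $q_\tau$ for its quantiles. Given an intermediate level $\tau_n$ and a target level $\tau_n'$, set

$$
p=1-\tau_n,\qquad p'=1-\tau_n',\qquad k=np,\qquad L=\log(p/p').
$$

Dependence on $n$ is mostly suppressed. Let $\overline b$ and $\overline\rho$ be estimators of the parameters $b$ and $\rho$ in the following condition.

**Condition $\mathcal H$.**

(a) $\mathbb E|\min(Y,0)|<\infty$. There are $\gamma\in(0,1)$, $\rho<0$ and $b\neq0$ such that, with $A(t)=b\gamma t^\rho$,

$$
\lim_{t\to\infty}\frac{1}{A(1/\overline F(t))}\left(\frac{\overline F(ty)}{\overline F(t)}-y^{-1/\gamma}\right)=y^{-1/\gamma}\,\frac{y^{\rho/\gamma}-1}{\gamma\rho}\quad\text{for all }y>0.
$$

(b) $p\to0$, $k\to\infty$, $L\to\infty$, $L/\sqrt k\to0$, $\sqrt k\,A(1/p)\to0$ and $\sqrt k/q_{\tau_n}=O(1)$.

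(c) $\overline b=O_{\mathbb P}(1)$ and $(\overline\rho-\rho)\log n=o_{\mathbb P}(1)$.

The assumptions of either theorem in DSU imply $\mathcal H$. They require in addition that $\overline b$ be consistent, that $\sqrt k/q_{\tau_n}$ converge and, in Theorem 1, that $\mathbb E|\min(Y,0)|^{2+\delta}<\infty$ for some $\delta>0$.

We recall the estimators in the form used by DSU. Under the assumptions of the relevant theorem, each formula is well defined with probability tending to 1, and its value otherwise is immaterial. The bias corrections are built from

$$
B(\nu)=1+\frac{(p'/p)^{-\overline\rho}-1}{\overline\rho}\,\overline b\,\nu\,p^{-\overline\rho},
$$

$$
C(\nu,a,x,y)=r^{-\nu}\left(1+\frac{((1/\nu-1)r)^{-\overline\rho}-1}{\overline\rho}\,\overline b\,\nu\,a^{-\overline\rho}\right),\quad\text{where } r=\frac{1-\overline Y/x}{1-2a}\left(1+\frac{\overline b\,y^{-\overline\rho}}{1-\nu-\overline\rho}\right)^{-1}.
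$$

The LAWS estimator $\widehat\xi$ of $\xi_{\tau_n}$ is the root of

$$
G(x)=\frac{1-2p}{n}\sum_{i=1}^n(Y_i-x)_+-p(x-\overline Y),
$$

a function that is strictly decreasing once $p<1/2$. Put

$$
\widehat\pi=\frac1n\sum_{i=1}^n\mathbb 1\{Y_i>\widehat\xi\},\qquad \widehat\varphi=\frac1n\sum_{i=1}^n(Y_i-\widehat\xi)_+,\qquad \widehat\theta=\frac{\widehat\pi}{p},\qquad w=\frac{\overline Y}{\widehat\xi}.
$$

The equation $G(\widehat\xi)=0$ then reads

$$
\frac{\widehat\varphi}{p\,\widehat\xi}=\frac{1-w}{1-2p}. \tag{2.1}
$$

The expectile-based tail index estimator is $\widehat\gamma^{\mathrm E}=1/(1+\widehat\theta)$. Its bias-reduced version $\widehat\gamma$ is defined by

$$
\frac1{\widehat\gamma}-1=\widehat\theta\,\frac{1-2p}{1-w}\,(1+\eta),\qquad \eta=\frac{\overline b\,\widehat\pi^{-\overline\rho}}{1-\widehat\gamma^{\mathrm E}-\overline\rho}. \tag{2.2}
$$

With $\widehat\xi^\star=e^{\widehat\gamma^{\mathrm E}L}\widehat\xi$, the bias-reduced LAWS estimator of $\xi_{\tau_n'}$ is

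$$
\widehat\xi^{\star,\mathrm{BR}}=e^{\widehat\gamma L}\,\widehat\xi\;B(\widehat\gamma)\,\frac{C(\widehat\gamma,p',\widehat\xi^\star,(1/\widehat\gamma-1)p')}{C(\widehat\gamma,p,\widehat\xi,\widehat\pi)}. \tag{2.3}
$$

For the quantile-based method, $k$ is an integer and $\widehat q=Y_{n-k,n}$ is the $(k+1)$th largest observation. The Hill (1975) estimator and its bias-reduced version (Caeiro et al., 2005) are

$$
\widehat\gamma^{\mathrm H}=\frac1k\sum_{i=1}^n\log\max(Y_i/\widehat q,1),\qquad \widetilde\gamma=\widehat\gamma^{\mathrm H}\left(1-\frac{\overline b\,p^{-\overline\rho}}{1-\overline\rho}\right).
$$

Let $\psi(x)=-x\log(1/x-1)$ and $\widetilde\xi^\star=e^{\widehat\gamma^{\mathrm H}L+\psi(\widehat\gamma^{\mathrm H})}\,\widehat q$. The bias-reduced quantile-based estimator is

$$
\widetilde\xi^{\star,\mathrm{BR}}=e^{\widetilde\gamma L+\psi(\widetilde\gamma)}\,\widehat q\;B(\widetilde\gamma)\,C(\widetilde\gamma,p',\widetilde\xi^\star,(1/\widetilde\gamma-1)p'). \tag{2.4}
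$$

Fix $\alpha\in(0,1)$ and let $z$ be the standard Gaussian quantile of level $1-\alpha/2$. All the intervals below have the form

$$
I(\overline\xi,S)=\left[\overline\xi\,e^{-zLS/\sqrt k},\ \overline\xi\,e^{zLS/\sqrt k}\right],
$$

and $|I|$ denotes the length of $I$. We also fix an integer $J\ge1$ and write

$$
\varepsilon_n=p^\gamma+p^{-\rho}+1/k.
$$

Under $\mathcal H$, $\varepsilon_n=O(k^{-1/2})=o(1/L)$; see (A3).

## 3 Corrected LAWS-based inference

We write the variance estimator of DSU in matrix form. With $K(x)=1/\{(1-\widehat\gamma-x)(1-2\widehat\gamma-x)\}$, let

$$
\widetilde\varphi^{(2)}=2\widehat\pi\,\widehat\xi^{\,2}\,\widehat\gamma^2\left(K(0)+\overline b\,\widehat\pi^{-\overline\rho}\,\frac{K(\overline\rho)-K(0)}{\overline\rho}\right),\qquad R=\frac{\widehat\varphi\,(1-w)}{\widehat\varphi+\widehat\pi(\widehat\xi-\overline Y)},
$$

$$
\mathbf M^\varphi=p\begin{pmatrix}\widetilde\varphi^{(2)}/\widehat\varphi^{\,2}-1&1/\widehat\pi-1\\ 1/\widehat\pi-1&1/\widehat\pi-1\end{pmatrix},\qquad \mathbf P=\begin{pmatrix}-\widehat\theta R/\widehat\gamma&\widehat\theta\\ R&0\end{pmatrix},\qquad \mathbf M=\mathbf P\mathbf M^\varphi\mathbf P^\top.
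$$

Here $\mathbf P$ is the product of the three linear maps by which DSU pass from $\mathbf M^\varphi$ to $\mathbf M^E$, $\mathbf M^\xi$ and $\mathbf M$. The symmetric matrix $\mathfrak M$ has entries $\mathfrak M_{22}=M_{22}$ and

$$
\mathfrak M_{11}=\sum_{j=0}^J\frac{d_j\,M_{11}^{j+1}}{(1+\widehat\theta)^{2j+4}\,k^j},\qquad \mathfrak M_{12}=-\sum_{j=0}^J\frac{(2j+1)!!\,M_{11}^jM_{12}}{(1+\widehat\theta)^{2j+2}\,k^j},
$$

where $d_j=(2j+1)!!(2j+1)-\sum_{i=1}^j(2i-1)!!(2j+1-2i)!!$, so that $d_0=1$. Finally, let

$$
u(x,y)=\left(1+\frac{(1-2p)(1/x-1)}{1-w/y}\right)^{-1},\qquad g(x,y)=x+\frac1L\left(\log y+x\log\frac{(1-2p')(1-w/y)}{(1-2p)(1-we^{-xL}/y)}\right).
$$

Evaluate the derivatives of $u$ at $(\widehat\gamma^{\mathrm E},1)$ and those of $g$ at $(\widehat\gamma,1)$. The corrected variance estimator is

$$
\widehat s^{\,2}(J)=\mathbf v^\top\mathfrak M\,\mathbf v,\qquad \mathbf v=(\partial_1g\,\partial_1u,\ \ \partial_1g\,\partial_2u+\partial_2g)^\top.
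$$

The uncorrected and corrected intervals are

$$
\widehat I^{(1)}=I\left(\widehat\xi^{\star,\mathrm{BR}},\sqrt{\frac{\widehat\gamma^3(1-\widehat\gamma)}{1-2\widehat\gamma}}\right),\qquad \widehat I^{(2)}=I\big(\widehat\xi^{\star,\mathrm{BR}},\widehat s(J)\big).
$$

**Theorem 1.** *Assume that $\mathcal H$ holds with $\gamma<1/2$. Then*

$$
\widehat s^{\,2}(J)=\frac{\widehat\gamma^3}{1-2\widehat\gamma}\left(1-\widehat\gamma+\frac2L+\frac2{L^2}\right)+O_{\mathbb P}(\varepsilon_n). \tag{3.1}
$$

*Moreover:*

*(i) $\widehat s^{\,2}(J)\to\gamma^3(1-\gamma)/(1-2\gamma)$ in probability, and $\mathbb P(\xi_{\tau_n'}\in\widehat I^{(2)})\to1-\alpha$.*

*(ii) In probability,*

$$
\frac{\sqrt k}{\xi_{\tau_n'}}\left(|\widehat I^{(2)}|-|\widehat I^{(1)}|\right)\to2z\sqrt{\frac{\gamma^3}{(1-\gamma)(1-2\gamma)}}.
$$

Part (ii) is the result reached in the last display of the proof of Theorem 1 in DSU. The statement printed in their November 2023 working paper has $\xi_{\tau_n'}/\sqrt k$ in place of $\sqrt k/\xi_{\tau_n'}$ and omits the factor 2. These are misprints. Lemma 1 below gives $\xi_{\tau_n'}/\sqrt k\to\infty$, so by (ii) the printed expression diverges.

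## 4 Corrected quantile-based inference

Let $m(x)=\psi'(x)=(1-x)^{-1}-\log(1/x-1)$. The symmetric matrix $\mathbf V$ has entries $V_{11}=\widetilde\gamma^2$ and

$$
V_{12}=\widetilde\gamma^2m(\widetilde\gamma)+\sum_{j=1}^J\frac{v_{j,12}(\widetilde\gamma)}{k^j},\qquad V_{22}=\widetilde\gamma^2(1+m(\widetilde\gamma)^2)+\sum_{j=1}^J\frac{v_{j,22}(\widetilde\gamma)}{k^j},
$$

where $v_{j,12}(x)=x^{2j+2}\psi^{(2j+1)}(x)/(2^jj!)$ and

$$
v_{j,22}(x)=x^{2j+2}\left((2j+1)!!\sum_{i=1}^{2j+1}\frac{\psi^{(i)}(x)\psi^{(2j+2-i)}(x)}{i!(2j+2-i)!}-\frac1{2^{j+1}}\sum_{i=1}^j\frac{\psi^{(2i)}(x)\psi^{(2j+2-2i)}(x)}{i!(j+1-i)!}\right).
$$

We shall use only the continuity of these coefficients on $(0,1)$. With $\widetilde w=\overline Ye^{-\psi(\widetilde\gamma)}/\widehat q$, define

$$
h(x,y)=x+\frac1L\left(\log y+x\log\frac{1-2p'}{1-\widetilde we^{-xL}/y}\right),\qquad \widetilde\sigma^2(J)=\nabla h(\widetilde\gamma,1)^\top\,\mathbf V\,\nabla h(\widetilde\gamma,1).
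$$

The uncorrected and corrected intervals are $\widetilde I^{(1)}=I(\widetilde\xi^{\star,\mathrm{BR}},\widetilde\gamma)$ and $\widetilde I^{(2)}=I(\widetilde\xi^{\star,\mathrm{BR}},\widetilde\sigma(J))$.

**Theorem 2.** *Assume that $\mathcal H$ holds and that $k$ is an integer. Then*

$$
\widetilde\sigma^2(J)=\widetilde\gamma^2\left(1+\frac{2m(\widetilde\gamma)}L+\frac{1+m(\widetilde\gamma)^2}{L^2}\right)+O_{\mathbb P}(\varepsilon_n). \tag{4.1}
$$

*Moreover:*

*(i) $\widetilde\sigma^2(J)\to\gamma^2$ in probability, and $\mathbb P(\xi_{\tau_n'}\in\widetilde I^{(2)})\to1-\alpha$.*

*(ii) In probability,*

$$
\frac{\sqrt k}{\xi_{\tau_n'}}\left(|\widetilde I^{(2)}|-|\widetilde I^{(1)}|\right)\to2z\gamma\,m(\gamma).
$$

Here too, the normalising factor is inverted in the printed statement of DSU, and part (ii) agrees with the conclusion of their proof.

## Appendix A Theoretical results and proofs

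### A.1 Auxiliary results

Condition $\mathcal H$ is in force throughout. Put $\theta=1/\gamma-1$, and let $Z$ be a Pareto variable with $\mathbb P(Z>y)=y^{-1/\gamma}$ for $y\ge1$. Let $\mathcal F$ be the class of nondecreasing, left-continuous functions $f$ that vanish on $(-\infty,1]$ and satisfy $0<\mathbb Ef(Z)<\infty$. For $x>0$, write

$$
H_f(x)=\mathbb Ef(Y/x),\qquad \widehat H_f(x)=\frac1n\sum_{i=1}^nf(Y_i/x).
$$

Three members of $\mathcal F$ are needed. We use the subscript $j$ for $f_j$.

| Function | $\mathbb Ef(Z)$ | $\operatorname{Var}f(Z)/(\mathbb Ef(Z))^2$ |
|---|---|---|
| $f_0(y)=\mathbb 1\{y>1\}$ | $1$ | $0$ |
| $f_1(y)=(y-1)_+$ | $1/\theta$ | $1/(1-2\gamma)$, if $\gamma<1/2$ |
| $f_2(y)=\log\max(y,1)$ | $\gamma$ | $1$ |

The first lemma collects weak forms of known expansions (de Haan and Ferreira, 2006, Section 2.3; Daouia et al., 2020, Proposition 1), which we prove directly.

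**Lemma 1.** *There is $c>0$ such that, for every $f\in\mathcal F$,*

$$
H_f(x)=(x/c)^{-1/\gamma}\,\mathbb Ef(Z)\,\big(1+O(x^{\rho/\gamma})\big)\quad\text{as }x\to\infty. \tag{A1}
$$

*As $a\downarrow0$, one has $q_{1-a}\sim ca^{-\gamma}$ and*

$$
\xi_{1-a}=c(\theta a)^{-\gamma}\big(1+O(a^\gamma+a^{-\rho})\big). \tag{A2}
$$

*Proof.* Let $\ell(t)=\log(t^{1/\gamma}\overline F(t))$. By $\mathcal H$(a), $\ell(2t)-\ell(t)=O(\overline F(t)^{-\rho})$ and $\overline F(2t)/\overline F(t)\to2^{-1/\gamma}<1$. Summing a geometric series shows that $\ell(2^jt)$ converges as $j\to\infty$, to a limit within $O(\overline F(t)^{-\rho})$ of $\ell(t)$. This limit does not depend on $t$, since $\mathcal H$(a) gives $\ell(2^jt)-\ell(2^js)\to0$. Calling it $\gamma^{-1}\log c$, we get $\overline F(x)\sim(x/c)^{-1/\gamma}$, and then

$$
\overline F(x)=(x/c)^{-1/\gamma}\big(1+O(x^{\rho/\gamma})\big).
$$

Inversion gives the claim about quantiles. Integrating this expansion in $H_f(x)=\int_{[1,\infty)}\overline F(xy)\,df(y)$ gives (A1).

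Since $\mathbb E(Y-x)_+$ is positive and nonincreasing in $x$, (1.1) forces $\xi_{1-a}\to\infty$. Dividing (1.1) by $\xi_{1-a}$ gives

$$
H_1(\xi_{1-a})=\frac{a}{1-2a}\left(1-\frac{\mathbb EY}{\xi_{1-a}}\right).
$$

By (A1), $\xi_{1-a}\sim c(\theta a)^{-\gamma}$. Substituting this into the error terms yields (A2). ∎

Lemma 1 turns $\mathcal H$(b) into $\sqrt k\,p^\gamma=O(1)$ and $\sqrt k\,p^{-\rho}\to0$. Since $\gamma<1$ and $p'\le p$ eventually, it follows that

$$
p+p^{-\rho}=o(k^{-1/2}),\qquad \varepsilon_n=O(k^{-1/2})=o(1/L),\qquad \xi_{\tau_n'}=c(\theta p)^{-\gamma}e^{\gamma L}\big(1+O(\varepsilon_n)\big). \tag{A3}
$$

The next lemma is the source of both Gaussian limits.

**Lemma 2.** *Fix $\kappa>0$ and let $x_t=c(\kappa p)^{-\gamma}e^{t/\sqrt k}$ for $t\in\mathbb R$. Let $f\in\mathcal F$ satisfy $\mathbb Ef(Z)^{2+\delta}<\infty$ for some $\delta>0$, and define $W_f(t)$ by*

$$
\widehat H_f(x_t)=\kappa p\,\mathbb Ef(Z)\,\big(1+W_f(t)/\sqrt k\big).
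$$

*(i) $W_f(0)=O_{\mathbb P}(1)$, and $W_f(T)=W_f(0)-T/\gamma+o_{\mathbb P}(1)$ for any random sequence $T=O_{\mathbb P}(1)$.*

*(ii) $W_f(0)-W_0(0)\xrightarrow{d}\mathcal N\big(0,\ \kappa^{-1}\operatorname{Var}f(Z)/(\mathbb Ef(Z))^2\big)$.*

*Proof.* We may assume that $\mathbb Ef(Z)=1$. For fixed $t$, (A1) and (A3) give

$$
H_f(x_t)=\kappa p\,\mathbb Ef(Z)\,e^{-t/(\gamma\sqrt k)}\big(1+o(k^{-1/2})\big), \tag{A4}
$$

and the same holds with $f$ replaced by $f_0$, $f^2$ or $f^{2+\delta}$.

(i) By (A4), $\mathbb EW_f(t)\to-t/\gamma$ and $\operatorname{Var}W_f(0)\le H_{f^2}(x_0)/(\kappa^2p)=O(1)$. Hence $W_f(0)=O_{\mathbb P}(1)$.

The function $f(Y/x)$ is nonnegative and nonincreasing in $x>0$, and $(a_2-a_1)^2\le a_2^2-a_1^2$ whenever $0\le a_1\le a_2$. Therefore

$$
\operatorname{Var}\big(W_f(t)-W_f(0)\big)\le\frac{|H_{f^2}(x_t)-H_{f^2}(x_0)|}{\kappa^2p}\to0.
$$

By Chebyshev's inequality, $W_f(t)-W_f(0)+t/\gamma\to0$ in probability for each $t$. Since $W_f$ is nonincreasing, the supremum of $|W_f(t)-W_f(0)+t/\gamma|$ over a compact interval exceeds its maximum over a grid of mesh $1/j$, endpoints included, by at most $1/(j\gamma)$. The convergence is thus uniform on compact intervals, which proves (i).

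(ii) We have $W_f(0)-W_0(0)=(\kappa\sqrt k)^{-1}\sum_{i=1}^nX_i$, where $X_i=(f-f_0)(Y_i/x_0)$. Using (A4) and $(f-f_0)^2=f^2-2f+f_0$, we find

$$
\mathbb EX_1=o(p/\sqrt k),\qquad \mathbb EX_1^2=\kappa p\,\big(\operatorname{Var}f(Z)+o(1)\big),\qquad \mathbb E|X_1|^{2+\delta}=O(p).
$$

The normalised sum therefore has mean $o(1)$ and variance tending to $\kappa^{-1}\operatorname{Var}f(Z)$. The centred absolute moments of order $2+\delta$ of its terms add up to $O(k^{-\delta/2})$. Lyapunov's theorem applies. ∎

The last two lemmas deal with the bias corrections and with the passage from variances to intervals.

**Lemma 3.** *If $y>0$ and $y=O_{\mathbb P}(p)$, then $\overline b\,y^{-\overline\rho}=O_{\mathbb P}(p^{-\rho})$. If in addition $\nu\to\gamma$ in probability, $a\in\{p,p'\}$ and $1/x=O_{\mathbb P}(p^\gamma)$, then $B(\nu)$ and $C(\nu,a,x,y)$ are both $1+O_{\mathbb P}(\varepsilon_n)$.*

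*Proof.* Eventually $|\log p|\le\log n$, so $p^{-\overline\rho}/p^{-\rho}\to1$ in probability by $\mathcal H$(c). As $\overline\rho\to\rho<0$ in probability, the first claim follows, and it applies to $a$ as well as to $y$.

Next, $\overline Y=O_{\mathbb P}(1)$ by the law of large numbers, $(p'/p)^{-\overline\rho}\le1$ with probability tending to 1, and $\overline\rho$ and $1-\nu-\overline\rho$ have nonzero limits. Thus $B(\nu)$, $r$ and hence $C(\nu,a,x,y)$ are $1+O_{\mathbb P}(\varepsilon_n)$. ∎

**Lemma 4.** *Suppose that $(\sqrt k/L)\log(\overline\xi/\xi_{\tau_n'})\xrightarrow{d}\mathcal N(0,s^2)$ with $s>0$. Let $S_1,S_2\ge0$ satisfy $S_1\to s$ and $L(S_2^2-S_1^2)\to2\Delta\in\mathbb R$ in probability. Then $\mathbb P(\xi_{\tau_n'}\in I(\overline\xi,S_2))\to1-\alpha$ and, in probability, $S_2\to s$ and*

$$
\frac{\sqrt k}{\xi_{\tau_n'}}\big(|I(\overline\xi,S_2)|-|I(\overline\xi,S_1)|\big)\to\frac{2z\Delta}s.
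$$

*Proof.* Since $L\to\infty$, we have $S_2\to s$, and Slutsky's lemma gives the coverage. Since $L/\sqrt k\to0$, we have $\overline\xi/\xi_{\tau_n'}\to1$. Now $|I(\overline\xi,S)|=2\overline\xi\sinh(zLS/\sqrt k)$. By the mean value theorem, the quantity of interest equals

$$
2z\,\frac{\overline\xi}{\xi_{\tau_n'}}\,\cosh(o_{\mathbb P}(1))\,\frac{L(S_2^2-S_1^2)}{S_1+S_2},
$$

which has the stated limit. ∎

### A.2 Proofs of the main results

Write $X\simeq X'$ when $X$ and $X'$ are bounded in probability and $X-X'=O_{\mathbb P}(\varepsilon_n)$, entrywise for vectors and matrices. This relation is preserved by sums, by products, and by division by quantities with a nonzero limit in probability. Note that $p\simeq p'\simeq1/k\simeq0$.

**Proof of Theorem 1.** We use Lemma 2 with $\kappa=\theta$. It applies to $f_0$ and, since $\gamma<1/2$, to $f_1$.

*Step 1: the threshold.* The definitions of $G$ and $W_1$ give

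$$
\frac{\sqrt k\,G(x_t)}{p\,x_t}=(1-2p)W_1(t)-2p\sqrt k+\frac{\sqrt k\,\overline Y}{x_t}.
$$

Put $N=W_1(0)+\sqrt k\,\overline Y/x_0$, which is $O_{\mathbb P}(1)$ because $\sqrt k\,p^\gamma=O(1)$. At $t=\gamma N\pm1$, Lemma 2(i) and (A3) show that the right-hand side is $\mp1/\gamma+o_{\mathbb P}(1)$. As $G$ is decreasing, its root lies between the two corresponding values of $x_t$ with probability tending to 1. Hence

$$
\widehat\xi=x_T\quad\text{with }T=O_{\mathbb P}(1).
$$

In particular $w=O_{\mathbb P}(p^\gamma)$ and $\widehat\theta=\widehat H_0(x_T)/p\to\theta$ in probability. It follows that $\widehat\gamma^{\mathrm E}\to\gamma$ in probability and, by Lemma 3, that $\eta=O_{\mathbb P}(p^{-\rho})=o_{\mathbb P}(k^{-1/2})$.

*Step 2: the Gaussian limit.* Substituting (2.1) into (2.2) eliminates the sample mean:

$$
\frac1{\widehat\gamma}-1=\frac{\widehat\xi\,\widehat\pi}{\widehat\varphi}\,(1+\eta)=\frac{\widehat H_0(\widehat\xi)}{\widehat H_1(\widehat\xi)}\,(1+\eta)=\theta\,\frac{1+W_0(T)/\sqrt k}{1+W_1(T)/\sqrt k}\,(1+\eta).
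$$

By Lemma 2(i), the shift $-T/\gamma$ cancels between numerator and denominator. Lemma 2(ii) then gives

$$
\sqrt k\left(\frac1{\widehat\gamma}-\frac1\gamma\right)=\theta\big(W_0(0)-W_1(0)\big)+o_{\mathbb P}(1)\xrightarrow{d}\mathcal N\left(0,\frac\theta{1-2\gamma}\right).
$$

Multiplying by $-\gamma\widehat\gamma$ yields $\sqrt k(\widehat\gamma-\gamma)\xrightarrow{d}\mathcal N(0,s^2)$, where $s^2=\gamma^3(1-\gamma)/(1-2\gamma)$.

Since $\widehat\xi^\star\ge\widehat\xi$, Lemma 3 applies to the three correction factors in (2.3). Comparing (2.3) with (A3), we obtain

$$
\log\frac{\widehat\xi^{\star,\mathrm{BR}}}{\xi_{\tau_n'}}=L(\widehat\gamma-\gamma)+\frac T{\sqrt k}+O_{\mathbb P}(\varepsilon_n)=L(\widehat\gamma-\gamma)+O_{\mathbb P}(k^{-1/2}).
$$

As $L\to\infty$, we conclude that $(\sqrt k/L)\log(\widehat\xi^{\star,\mathrm{BR}}/\xi_{\tau_n'})\xrightarrow{d}\mathcal N(0,s^2)$.

*Step 3: the variance.* We have $w\simeq\eta\simeq0$. Equations (2.1) and (2.2) give

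$$
\frac{\widehat\varphi}{p\widehat\xi}\simeq1,\qquad \widehat\theta\simeq\frac1{\widehat\gamma}-1,\qquad R=\frac{1-w}{1+(1-2p)\widehat\theta}\simeq\widehat\gamma.
$$

By Lemma 3, $\widetilde\varphi^{(2)}/(p\widehat\xi^{\,2})\simeq2\widehat\theta\,\widehat\gamma^2K(0)\simeq2\widehat\gamma/(1-2\widehat\gamma)$. Consequently

$$
M^\varphi_{11}\simeq\frac{2\widehat\gamma}{1-2\widehat\gamma},\qquad M^\varphi_{12}=M^\varphi_{22}=\frac1{\widehat\theta}-p\simeq\frac{\widehat\gamma}{1-\widehat\gamma}.
$$

The terms with $j\ge1$ in $\mathfrak M$ are $O_{\mathbb P}(1/k)$. So $\mathfrak M\simeq\mathbf Q\mathbf M^\varphi\mathbf Q^\top$, where

$$
\mathbf Q=\begin{pmatrix}-(1+\widehat\theta)^{-2}&0\\0&1\end{pmatrix}\mathbf P\simeq\widehat\gamma\begin{pmatrix}1-\widehat\gamma&\widehat\gamma-1\\1&0\end{pmatrix}.
$$

Multiplying out,

$$
\mathfrak M\simeq\frac{\widehat\gamma^3}{1-2\widehat\gamma}\begin{pmatrix}1-\widehat\gamma&1\\1&2\end{pmatrix}. \tag{A5}
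$$

The function $u$ is smooth in $(x,y,p,w)$ near $(\gamma,1,0,0)$ and equals $x$ when $p=w=0$. Thus $(\partial_1u,\partial_2u)\simeq(1,0)$. With $w'=we^{-\widehat\gamma L}\simeq0$,

$$
\partial_1g=1+\frac1L\log\frac{(1-2p')(1-w)}{(1-2p)(1-w')}-\frac{\widehat\gamma w'}{1-w'}\simeq1,\qquad \partial_2g=\frac1L\left(1+\frac{\widehat\gamma w}{1-w}-\frac{\widehat\gamma w'}{1-w'}\right)\simeq\frac1L.
$$

Hence $\mathbf v\simeq(1,1/L)^\top$, and (A5) gives (3.1).

Since $L\varepsilon_n\to0$ and $\widehat\gamma$ is consistent, (3.1) and Step 2 verify the assumptions of Lemma 4 with $\Delta=\gamma^3/(1-2\gamma)$. Parts (i) and (ii) follow. ∎

**Proof of Theorem 2.** We use Lemma 2 with $\kappa=1$, for $f_0$ and $f_2$.

The inequality $\widehat q\le x_t$ holds if and only if at most $k$ observations exceed $x_t$, that is, if and only if $W_0(t)\le0$. For any $\delta>0$, Lemma 2(i) gives $W_0(\gamma W_0(0)\pm\delta)=\mp\delta/\gamma+o_{\mathbb P}(1)$. Hence $\widehat q=x_T$ with $T=\gamma W_0(0)+o_{\mathbb P}(1)$.

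Now $\widehat\gamma^{\mathrm H}=\widehat H_2(x_T)/p$, so Lemma 2 gives

$$
\sqrt k(\widehat\gamma^{\mathrm H}-\gamma)=\gamma W_2(T)=\gamma\big(W_2(0)-W_0(0)\big)+o_{\mathbb P}(1)\xrightarrow{d}\mathcal N(0,\gamma^2).
$$

By Lemma 3 and (A3), $\widetilde\gamma-\widehat\gamma^{\mathrm H}=o_{\mathbb P}(k^{-1/2})$, so the same limit holds for $\widetilde\gamma$.

Both $1/\widetilde\xi^\star$ and $\widetilde w$ are $O_{\mathbb P}(p^\gamma)$, and $e^{\psi(\gamma)}=\theta^{-\gamma}$. Lemma 3, (2.4) and (A3) therefore give

$$
\log\frac{\widetilde\xi^{\star,\mathrm{BR}}}{\xi_{\tau_n'}}=L(\widetilde\gamma-\gamma)+\psi(\widetilde\gamma)-\psi(\gamma)+\frac T{\sqrt k}+O_{\mathbb P}(\varepsilon_n)=L(\widetilde\gamma-\gamma)+O_{\mathbb P}(k^{-1/2}).
$$

Thus $(\sqrt k/L)\log(\widetilde\xi^{\star,\mathrm{BR}}/\xi_{\tau_n'})\xrightarrow{d}\mathcal N(0,\gamma^2)$.

The terms with $j\ge1$ in $\mathbf V$ are $O_{\mathbb P}(1/k)$. With $\widetilde w'=\widetilde we^{-\widetilde\gamma L}\simeq0$, the derivatives of $h$ at $(\widetilde\gamma,1)$ are

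$$
\partial_1h=1+\frac1L\log\frac{1-2p'}{1-\widetilde w'}-\frac{\widetilde\gamma\widetilde w'}{1-\widetilde w'}\simeq1,\qquad \partial_2h=\frac1L\left(1-\frac{\widetilde\gamma\widetilde w'}{1-\widetilde w'}\right)\simeq\frac1L.
$$

This proves (4.1). Lemma 4, with $s=\gamma$ and $\Delta=\gamma^2m(\gamma)$, gives (i) and (ii). ∎
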